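# Deterministic Gibbs sampling with a universal driving sequence: near-1/T convergence for every finite model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic Markov chain Monte Carlo on finite state spaces, motivated by the problem of finding a generic deterministic Gibbs sampler that beats the Monte Carlo rate. Herded Gibbs sampling and rotor walks attain error $O(1/T)$, but their guarantees for general models require exponentially many weights. Completely uniformly distributed driving sequences require no weights, but their theory for finite chains gives only consistency. We construct one sequence of numbers in $[0,1)$ that can replace the random numbers of every irreducible finite-state sampler acting through threshold comparisons. After $T$ steps, the empirical distribution has total variation error $O((\log T)^{4d+6}/T)$, where $d$ is the number of distinct thresholds. The result covers Gibbs sampling on any graph, at any positive temperature and in any scan order, and needs no contraction or coalescence assumption. The first $T$ terms are computable in deterministic time polynomial in $T$. We also show that the logarithmic exponent must be at least $d/2$ for any such sequence, and give bounds polynomial in the dimension for high-temperature homogeneous Ising ferromagnets on a given graph of bounded degree.

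## 1 Introduction

### 1.1 Background and motivation

Inference in discrete graphical models often relies on the Gibbs sampler. At each step, the sampler draws a uniform random number, compares it with a conditional probability, and updates one variable. Averages over $T$ steps then have error of order $T^{-1/2}$. In ordinary numerical integration, suitably chosen deterministic points reduce that error to $1/T$, up to logarithms. It is natural to seek the same gain for the Gibbs sampler.

Chen et al. [4] set out the goal of a generic deterministic Gibbs sampler with a provably fast rate. Their *herded Gibbs* algorithm achieves the rate $1/T$ when the model is treated as fully connected, which takes $n2^{n-1}$ auxiliary weights for $n$ binary variables. They leave open both guarantees for sparse models and efficient algorithms for dense ones.

An older approach, now called *Markov chain quasi-Monte Carlo* (MCQMC), leaves the sampler unchanged and feeds it a fixed *driving sequence* [6, 16]. No weights are needed, and one sequence serves all models. For finite chains, this approach is known to be consistent. The question that remains is about the rate: **does one driving sequence beat the Monte Carlo rate for every finite model?** We show that one does, and that it achieves the rate $1/T$ up to logarithms.

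### 1.2 Related work on herding, rotor walks, and MCQMC

We discuss, in turn, (i) deterministic samplers that adapt to the model; (ii) consistency of fixed driving sequences; and (iii) convergence rates for driving sequences.

#### 1.2.1 Samplers that adapt to the model

Rotor walks approximate the stationary distribution of a finite chain with error $O(1/T)$, using one rotor for each state [12]. Herded Gibbs sampling [4] keeps one weight for each variable and each configuration of its neighbors. Besides complete graphs, its analysis covers independent variables under a rational-independence condition. Its authors report sparse examples in which it appears not to converge, and Yamashita and Suzuki [19] study the bias caused by sharing weights. All these methods use the transition probabilities to decide their next move.

#### 1.2.2 Consistency of fixed driving sequences

A sequence is *completely uniformly distributed* (CUD) if its windows of each fixed length are equidistributed. Chentsov [6] proved that CUD sequences give consistent averages for finite chains with positive transition probabilities. Owen and Tribble [16] extended this to finite Metropolis–Hastings samplers, and Chen, Dick, and Owen [5] treated continuous state spaces. These theorems give no rate.

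Levin [14] constructed CUD sequences with discrepancy $O((\log T)^{j+\epsilon}/T)$ for every fixed window length $j$. Such bounds do not answer our question. Determining the current state up to an error polynomially small in $T$ requires a window of length proportional to $\log T$, and the bounds are then vacuous. If trajectories with common inputs do not merge, no window determines the state.

#### 1.2.3 Closest work on convergence rates

Dick, Rudolf, and Zhu [8] show that a uniformly ergodic chain admits a driving sequence with nearly the Monte Carlo rate. Dick and Rudolf [7] obtain a faster rate when the input can steer the chain between any two states in one step. In both results, the sequence depends on the chain. Faster rates have also been reported for smooth, contracting updates on continuous spaces [3, 15]. Discrete Gibbs updates are discontinuous and need not contract. We know of no earlier sequence that has been proved to beat $T^{-1/2}$ for all finite Gibbs samplers.

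### 1.3 Goals, approach, and contributions

Our goal is a single sequence that works for uncountably many models. The construction combines three ideas.

First, we regard a trajectory as a function of the thresholds. A trajectory that reads $K$ numbers is constant on each of at most $(K+1)^d$ boxes in threshold space. The relevant dimension is therefore $d$, whatever the length of the window. This lets us balance errors for all thresholds at once, using the rounding method of Beck and Fiala [2] and Beck's dyadic decomposition [1].

Second, we keep $K$ small by forcing the sampler to return to earlier states. Sufficiently rich blocks of inputs act as permutations on the states that remain reachable. Repeating a pair of such blocks a suitable number of times therefore closes a loop, although the model is unknown.

Third, we nest these loops along a binary tree. A loop with a fixed starting state is biased. The tree makes the starting states nearly stationary, so that the biases cancel.

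The contributions are the following.

- **(C1)** We construct a polynomial-time computable sequence with error $O((\log T)^{4d+6}/T)$ for every irreducible finite-state threshold sampler.
- **(C2)** We obtain a deterministic Gibbs sampler with this rate for the full joint distribution of every positive finite model. It uses no model-dependent weights.
- **(C3)** We prove that no sequence admits a logarithmic exponent below $d/2$. The optimal exponent is thus of order $d$.
- **(C4)** For a known sampler structure whose trajectories merge, we give explicit bounds that do not involve the number of states.

The constants in (C1) and (C2) are extremely large. These results determine a convergence rate, and we make no claim about practical performance.

### 1.4 Organization of the paper

Section 2 defines threshold samplers, and Section 3 states the main results. Section 4 constructs the sequence. Section 5 treats a known sampler structure, and Section 6 concludes. Appendix A contains the longer proofs.

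## 2 Threshold samplers and a graphical-model instantiation

### 2.1 A generic finite-state threshold sampler

We write $[M]=\{1,\dots,M\}$ and $\log=\log_2$. A *frame* consists of a state set $S=[s]$, an integer $d\ge1$, and maps $F_0,\dots,F_d:S\to S$. A *threshold sampler* is a frame together with thresholds
$$0=\theta_0<\theta_1<\dots<\theta_d<\theta_{d+1}=1 .$$
The *letter* of $u\in[0,1)$ is $a_\theta(u)=\#\{j\in[d]:\theta_j\le u\}$. Given a state $X_0$ and a driving sequence $(u_t)_{t\ge1}$, the sampler evolves by
$$X_t=F_{a_\theta(u_t)}(X_{t-1}).$$
This describes every finite-state update that is constant on each of finitely many half-open intervals of the input.

Let $p_a=\theta_{a+1}-\theta_a$. Under independent uniform inputs, the transition matrix is
$$P(x,y)=\sum_{a=0}^d p_a\,\mathbf 1\{F_a(x)=y\}.$$
We call the sampler *irreducible* if $P$ is, and then write $\pi$ for its stationary distribution and $q$ for its period. Irreducibility and the period depend only on the frame.

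The sampler has *size at most $k$* if $|S|\le k$ and every $p_a\ge1/k$. In that case $d<k$. We study the visit counts
$$N_T(z)=\#\{0\le t<T:X_t=z\},\qquad z\in S.$$

A *word* is a finite string of letters, and a *block* is a finite string of numbers in $[0,1)$. Reading a block $w$ induces a map $\tau_w:S\to S$. When counting visits during a block, we record the state just before each entry is read.

We need two standard facts about irreducible chains. Let $S_0$ be a cyclic class and let $\pi_0=q\,\pi|_{S_0}$. If $q$ divides $L$, then every word of length $L$ maps $S_0$ into itself, and
$$\pi_0P^L=\pi_0,\qquad \sum_{i=0}^{L-1}\pi_0P^i=L\pi. \tag{1}$$
If, in addition, the size is at most $k$ and $L\ge L_0(k)$, then
$$\|\nu P^L\|_1\le\tfrac14\|\nu\|_1 \tag{2}$$
for every signed measure $\nu$ of total mass zero on a cyclic class. Indeed, some power $P^{jq}$ is positive on each class, with $j$ depending only on the frame. Its entries there are at least $k^{-jq}$, and there are finitely many frames to consider. Doeblin's bound then gives (2).

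### 2.2 Illustrative examples: Gibbs and Metropolis–Hastings sampling

Let $\mu$ be a positive distribution on $n$ variables with finite ranges, numbered in scan order. The systematic-scan Gibbs sampler has states $(x,i)$, where $x$ is a configuration and $i$ is the next variable to be updated. It resamples $x_i$ by inverting the conditional distribution function at $u_t$, and advances $i$ cyclically.

This is an irreducible threshold sampler with $\pi(x,i)=\mu(x)/n$. Its thresholds are the distinct values in $(0,1)$ of the conditional distribution functions. For a binary Markov random field,
$$d\le\sum_{i=1}^n2^{\deg(i)}.$$
For an Ising model with a common coupling, a common field, and maximum degree $\Delta$, we have $d\le2\Delta+1$ for every $n$.

Samplers that use several inputs per iteration fit the definition after intermediate states are added. For Metropolis–Hastings, one input moves from $x$ to a pair $(x,y)$ of positive proposal probability, and the next decides acceptance. The thresholds are the cumulative proposal probabilities and the acceptance probabilities that lie in $(0,1)$. Random-scan Gibbs sampling is represented in the same way.

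## 3 Universal driving sequences

**Theorem 3.1 (Universal near-$1/T$ convergence).** *There is a sequence $(u_t)_{t\ge1}$ of dyadic rationals in $[0,1)$ with the following properties.*

*(a) For every $k$ there is a constant $C_k$ such that every irreducible threshold sampler of size at most $k$, with $d$ thresholds and any initial state, satisfies*
$$\max_{z\in S}|N_T(z)-T\pi(z)|\le C_k(\log T)^{4d+6},\qquad T\ge2.$$

*(b) A deterministic algorithm computes $u_1,\dots,u_T$ in time polynomial in $T$.*

Every sampler has finite size, so no parameter value is excluded. Applying part (a) to the states $(x,1)$ of Section 2.2 gives the following.

**Corollary 3.2 (Deterministic Gibbs sampling).** *Drive the systematic-scan Gibbs sampler of any positive finite model $\mu$ with this sequence. The empirical distribution $\hat\mu_N$ of the configurations at the start of the first $N$ sweeps satisfies*
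$$\|\hat\mu_N-\mu\|_{\mathrm{TV}}=O\big((\log N)^{4d+6}/N\big).$$

The sequence is CUD. To see this, apply Theorem 3.1 to the samplers whose state records the last $j$ letters.

The next result shows that logarithms cannot be avoided by a sequence that is independent of the model.

**Theorem 3.3 (Lower bound on the exponent).** *For every driving sequence, every $d\ge1$, and every $\alpha<d/2$, there is a positive model of $d$ independent binary variables whose Gibbs sampler has $d$ thresholds and satisfies*
$$\limsup_{N\to\infty}\frac{N\,\|\hat\mu_N-\mu\|_{\mathrm{TV}}}{(\log N)^\alpha}=\infty .$$

This follows from Roth's theorem by a category argument; see Appendix A.5.

## 4 Constructing the sequence via balancing and closed loops

The sequence is a concatenation of *segments* indexed by $H=1,2,\dots$. Segment $H$ has at least $2^H$ entries. For any fixed sampler and all large $H$, we will bound the error of every prefix of that segment by a polynomial in $H$.

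### 4.1 Balancing over all thresholds

We start with a multiple-choice form of the Beck–Fiala theorem [2]; compare [9]. Throughout, $\operatorname{avg}$ denotes the uniform average over a finite list, with repetitions counted.

**Lemma 4.1 (Selection).** *Let $\Omega$ be a finite nonempty list. For $v\in[N]$ and $\omega\in\Omega$, let $g_{v,\omega}$ be vectors in a common finite-dimensional space with $\|g_{v,\omega}\|_1\le1$. There are choices $\omega_1,\dots,\omega_N$ such that*
$$\Big\|\sum_{v=1}^N\big(g_{v,\omega_v}-\operatorname{avg}_\omega g_{v,\omega}\big)\Big\|_\infty\le2 .$$
*For rational data, the choices can be found in polynomial time.*

Let $M\ge2$ be a power of two, and put
$$\lambda=1+\log M,\qquad \mathbb G=\{0,1/M,\dots,(M-1)/M\}.$$
For $u\in\mathbb G$, we have $\theta_j\le u$ exactly when $m_j\le Mu$, where $m_j=\lceil M\theta_j\rceil$. We therefore define the letter of $u$ for every $m\in[M]^d$ as $\#\{j:m_j\le Mu\}$.

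Call $h:[M]^d\to[0,1]$ a *$K$-step function* if $[M]$ has a partition into at most $K$ intervals such that $h$ is constant on every product of $d$ of these intervals. A *$K$-mixture* is an average of finitely many $K$-step functions. We will repeatedly use the following observation.

> A $[0,1]$-valued quantity determined by the letters of at most $K-1$ fixed points of $\mathbb G$ is a $K$-step function of $m$.

Indeed, these points cut $[M]$ into at most $K$ intervals, and the letters depend only on which interval contains each $m_j$.

A *test of dimension $d$* assigns a $K$-mixture $h_{v,\omega}$ on $[M]^d$ to every item $v\in[N]$ and option $\omega\in\Omega$.

**Lemma 4.2 (Simultaneous balancing).** *Let $N\le M$, and consider at most $J$ tests, possibly of different dimensions. There are choices $\omega_1,\dots,\omega_N$ such that each test, of dimension $d$ say, satisfies*
$$\Big|\sum_{v\le j}\big(h_{v,\omega_v}(m)-\operatorname{avg}_\omega h_{v,\omega}(m)\big)\Big|\le B_d:=2J\lambda^2(2K\lambda^2)^d \tag{3}$$
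*for all $j\le N$ and $m\in[M]^d$. For rational data, the running time is polynomial in the description length of the mixtures and in $(2K\lambda)^{d_{\max}}$, where $d_{\max}$ is the largest dimension.*

Both lemmas are proved in Appendix A.1. It is important that the bound for a test involves only its own dimension.

### 4.2 A pool of rich blocks

Let $\mathfrak F_k$ be the finite set of frames with $|S|\le k$ and $d\le k$. For $k\ge2$, let $\zeta_k$ be the concatenation, in lexicographic order, of all words of length $k^k$ over $\{0,\dots,2k-1\}$. Let $\ell$ be its length, and put
$$r=k!,\qquad \kappa=\ell+1,\qquad c(k)=\max\big\{r\ell(2k)^\ell,\ 3\kappa^2|\mathfrak F_\kappa|\big\}.$$

For large $H$, let $k=k(H)$ be the largest integer $k\ge2$ with $c(k)\le\log H$. Then $k(H)\to\infty$. Segment $H$ uses the parameters
$$M=4^H,\qquad L=Hr\ell(2k)^\ell,\qquad \Lambda=2rL .$$
By construction, $r$ divides $L$, and
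$$k,\ r,\ \kappa,\ L/H,\ 3\kappa^2|\mathfrak F_\kappa|\ \le\ \log H. \tag{4}$$

Call a block of length $L$ *rich* if the string obtained by applying $u\mapsto\lfloor2ku\rfloor$ to its entries contains $\zeta_k$ as a consecutive substring. Given a list $\Omega$ of blocks, let $\hat P_i(x,\cdot)$ be the distribution of the state reached from $x$ after the first $i$ entries of a uniformly chosen member of $\Omega$.

**Lemma 4.3 (Pool).** *There is an absolute constant $H_0$ such that, for $H\ge H_0$, one can compute in time $2^{O(H)}$ a nonempty list $\Omega$ of at most $M$ rich blocks in $\mathbb G^L$ satisfying*
$$\|\hat P_i(x,\cdot)-P^i(x,\cdot)\|_1\le2^{-H} \tag{5}$$
*for every frame in $\mathfrak F_\kappa$, all thresholds, all states $x$, and $0\le i\le L$.*

See Appendix A.2 for the proof. It advances many trajectories in parallel, as is also done in array-RQMC [13].

### 4.3 Closed loops and their mean visit counts

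For the statements of Sections 4.3–4.5, fix $H\ge H_0$, the pool $\Omega$, and an irreducible sampler of size at most $k(H)$. Also fix a cyclic class $S_0$ and a state $z\in S$. Since $q\le k$, the period divides $L$. Write $I_w=\tau_w(S_0)$, and let $U_w$ be the uniform distribution on $I_w$.

**Lemma 4.4 (Action of rich blocks).** *Let $w$ and $w'$ be rich blocks.*

*(a) The map $\tau_{w'}$ restricts to a bijection from $I_w$ to $I_{w'}$.*

*(b) Reading $(w'w)^r$ from any state of $I_w$ leads back to that state.*

*(c) The image of $\pi_0$ under $\tau_w$ is $U_w$.*

Part (c) is Friedman's equal-weight lemma from the road coloring problem [10], in a form that allows periodicity.

Let $G(x,w,w')\in[0,\Lambda]$ be the number of visits to $z$ when $(w'w)^r$ is read from $\tau_w(x)$. Define
$$G_1(x,w)=\operatorname{avg}_{w'\in\Omega}G(x,w,w'),\qquad G_0(x)=\operatorname{avg}_{w\in\Omega}G_1(x,w).$$
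Although a loop reuses its inputs, it is almost unbiased when $x$ is stationary.

**Lemma 4.5 (Mean visit count).** *We have*
$$\Big|\sum_x\pi_0(x)G_0(x)-\Lambda\pi(z)\Big|\le2\Lambda\,2^{-H}.$$

Appendix A.3 proves both lemmas.

### 4.4 Renewal decomposition along a binary tree

Take the complete binary tree of depth $H$, with root $o$. Write $v0$ and $v1$ for the children of $v$, and $\bar v$ for its parent. Order the vertices of each depth from left to right.

Each vertex will receive a label $w_v\in\Omega$. For $v\ne o$, define the block
$$W(v)=w_v\ W(v0)\,W(v1)\ w_{\bar v}\,(w_vw_{\bar v})^{r-1}, \tag{6}$$
where $W(v0)W(v1)$ is omitted if $v$ is a leaf. Segment $H$ is
$$w_o\,W(0)\,W(1),$$
where $0$ and $1$ are the children of the root. We say that $v$ *owns* the $\Lambda$ entries of (6) outside $W(v0)W(v1)$. The segment has length $L+\Lambda(2^{H+1}-2)\ge2^H$.

Given a state $x_o$, define recursively
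$$y_v=\tau_{w_v}(x_v),\qquad x_{v0}=x_{v1}=y_v. \tag{7}$$
These definitions make sense for every frame and every $m\in[M]^d$. The state $x_v$ depends on the labels only through the strict ancestors of $v$.

**Lemma 4.6 (Renewal decomposition).** *Read the segment from $x_o\in S_0$. For every $v\ne o$, the block $W(v)$ begins and ends in state $y_{\bar v}$. The number of visits to $z$ at the entries owned by $v$ is $G(x_{\bar v},w_{\bar v},w_v)$.*

*Proof.* We first show, by induction from the leaves, that reading $W(v)$ from $y_{\bar v}$ leads back to $y_{\bar v}$ and gives the stated count. The initial block $w_v$ leads to $y_v$. By induction, $W(v0)$ and $W(v1)$ each return to $y_v$. The owned entries are therefore read from the same states as in a reading of $(w_vw_{\bar v})^r$ from $y_{\bar v}\in I_{w_{\bar v}}$. This gives the count, and Lemma 4.4(b) gives the return. Induction from the root now shows that each $W(v)$ is indeed entered in state $y_{\bar v}$. ∎

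### 4.5 Choosing the labels

We choose the labels one depth at a time, for $h=0,\dots,H$. At depth $h$, apply Lemma 4.2 with the vertices of that depth as items and the blocks $w\in\Omega$ as options. For every frame in $\mathfrak F_k$, every initial state $x_o$, and every target state $z$, use the tests

- **(T1)** $\ \mathbf 1\{\tau_w(x_v)=z\}$;
- **(T2)** $\ G_1(x_v,w)/\Lambda$;
- **(T3)** $\ G(x_{\bar v},w_{\bar v},w)/\Lambda$, if $h\ge1$.

Each is regarded as a function of $m$, and involves only labels that have already been chosen. Tests (T1) and (T3), and each term of the average in (T2), are determined by the letters of at most $H+2$ blocks. We may therefore take
$$K=(H+2)L+1,\qquad J=3k^2|\mathfrak F_k| \tag{8}$$
in (3). The resulting labels do not depend on the sampler.

**Proposition 4.7 (Error within a segment).** *Suppose that (2) holds. From any initial state, the number of visits to $z$ during the first $t$ entries of segment $H$ differs from $t\pi(z)$ by at most*
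$$25\,kH\Lambda B_d ,$$
*for every $t$ up to the length of the segment.*

The proof is in Appendix A.4.

### 4.6 Concatenating the segments

*Proof of Theorem 3.1.* For $H<H_0$, let segment $H$ consist of $2^H$ zeros. Concatenate all segments in order. The first $T\ge2$ terms lie in segments with $H\le\lceil\log T\rceil$.

(a) Fix a size bound $k_0$. For all $H$ above a constant depending only on $k_0$, we have $H\ge H_0$, $k(H)\ge k_0$, and $L\ge L_0(k_0)$. Proposition 4.7 applies to these segments, whatever the state in which they are entered. The earlier segments contribute at most their total length, which depends only on $k_0$.

By (4) and (8),
$$\lambda=O(H),\quad K=O(H^2\log H),\quad J\le\log H,\quad \Lambda\le2H\log^2H .$$
The bound of Proposition 4.7 is thus $O\big(H^{4d+4}(\log H)^{d+4}\big)$. Summing over $H\le\lceil\log T\rceil$ gives $O((\log T)^{4d+6})$. Since $d<k_0$, the constants depend only on $k_0$.

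(b) The pool takes time $2^{O(H)}$. Labeling uses $H+1$ applications of Lemma 4.2, each with at most $2^H$ items, $4^H$ options, and $\log H$ tests. Every mixture has at most $4^H$ terms. Each term is tabulated by simulating the frame at one point of each of at most $K^k$ boxes. By (4), $(2K\lambda)^k=2^{O(\log^2H)}$. Segment $H$ is therefore computed in time $2^{O(H)}$, with an absolute constant in the exponent. Summing over $H\le\lceil\log T\rceil$ proves the claim. ∎

## 5 Explicit bounds for a known frame

The constants $C_k$ are large because one sequence must serve every frame. If the frame and the quantities of interest are known, only the thresholds vary. If trajectories also merge quickly, as in coupling from the past [17], the tree is unnecessary.

Fix an irreducible frame, an initial state $x_o$ in a cyclic class $S_0$, and a multiple $L$ of the period. Let $\rho(\theta)$ be the probability that a block of $L$ independent uniform inputs fails to map $S_0$ to a single state.

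**Proposition 5.1 (Bound without the number of states).** *Let $f_1,\dots,f_A:S\to[0,1]$ and $T\ge L$. There are inputs $u_1,\dots,u_T$ such that, for all thresholds $\theta$ and all $j\in[A]$,*
$$\Big|\frac1T\sum_{t=0}^{T-1}f_j(X_t)-\pi(f_j)\Big|\le2\rho(\theta)+\frac{12LB_d}{T}.$$
*Here $B_d$ is given by (3), with $J=2A+1$, $K=2L+1$, and $M$ the least power of two that is at least $(d+1)T$.*

**Corollary 5.2 (Homogeneous Ising models).** *Fix a graph with $n\ge2$ vertices and maximum degree $\Delta\ge1$, a scan order, an initial configuration, $\gamma\in(0,1)$, and $T\ge2$. One list of $T$ inputs serves all models*
$$\mu(x)\propto\exp\Big(\beta\sum_{i\sim j}x_ix_j+b\sum_ix_i\Big),\qquad x\in\{-1,1\}^n,$$
*with $\beta>0$, $\Delta\tanh\beta\le1-\gamma$, and $b\in\mathbb R$. For each of them, averaging over $T$ single-site Gibbs updates estimates every single-site marginal with error at most*
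$$\frac{(n\gamma^{-1}\log T)^{O(\Delta)}}{T}.$$

Appendix A.6 contains both proofs.

## 6 Conclusions

We have shown that one deterministic sequence drives every irreducible finite-state threshold sampler to its target at rate $1/T$, up to a power of $\log T$. This gives a generic deterministic Gibbs sampler with a fast rate, and determines the rate of MCQMC for such samplers up to logarithms. The proof treats trajectories as step functions of the thresholds and uses closed loops to limit their dependence on the past.

Three questions remain. The best logarithmic exponent lies between $d/2$ and $4d+6$, and we have not determined it. Our sequence is precomputed in polynomial time, and it would be useful to generate one in nearly linear time, or by a greedy rule of the kind discussed in [4]. Finally, it would be valuable to extend the dimension dependence of Corollary 5.2 to models with many distinct conditional probabilities.

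## Appendix A Supplementary proofs

### A.1 Proof details for Section 4.1

*Proof of Lemma 4.1.* Maintain variables $\xi_{v,\omega}\in[0,1]$ with $\sum_\omega\xi_{v,\omega}=1$ for every $v$. Initially they all equal $1/|\Omega|$. Call a variable *floating* if it lies in $(0,1)$. Variables that reach $0$ or $1$ remain fixed. Call a coordinate $i$ *active* if
$$\sum_{(v,\omega)\text{ floating}}|g_{v,\omega}(i)|>2 .$$

Suppose that $f>0$ variables float. The bound on the $\ell_1$ norms shows that fewer than $f/2$ coordinates are active. An item with one floating variable has at least two, so at most $f/2$ items have any.

Require the sums for these items to remain one, and require every active coordinate of $\sum\xi_{v,\omega}g_{v,\omega}$ to remain unchanged. These are fewer than $f$ equations in the floating variables. They define a nonempty polytope in $[0,1]^f$, and every vertex of it has a coordinate equal to $0$ or $1$. Move to a vertex, and repeat. After at most $N|\Omega|$ rounds, the variables describe a selection.

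A coordinate of $\sum\xi_{v,\omega}g_{v,\omega}$ keeps its initial value while it is active. Once it becomes inactive, each variable that is still floating changes by at most one in total. The coordinate therefore changes by at most two.

The data of each polytope are sums of the original entries and their initial averages, so they have polynomial bit length. A vertex can thus be found in polynomial time by linear programming [11]. ∎

*Proof of Lemma 4.2.* Every interval in $[M]$ is a disjoint union of at most $2\lambda$ dyadic intervals. Hence a $K$-step function has an expansion
$$h=\sum_Qc_Q\mathbf 1_Q,\qquad \sum_Q|c_Q|\le(2K\lambda)^d,$$
over dyadic boxes $Q\subseteq[M]^d$, with at most $(2K\lambda)^d$ nonzero terms. By averaging, a $K$-mixture has an expansion with the same bound on $\sum_Q|c_Q|$.

Give $g_{v,\omega}$ one coordinate for each triple consisting of a test, a dyadic box $Q$ of that test's dimension $d$, and a dyadic interval $I\subseteq[M]$. Its value is
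$$\frac{c_Q(h_{v,\omega})\,\mathbf 1\{v\in I\}}{J\lambda(2K\lambda)^d}.$$
Each $v$ lies in $\lambda$ dyadic intervals, so $\|g_{v,\omega}\|_1\le1$. Apply Lemma 4.1.

A prefix $[j]$ is a disjoint union of at most $\lambda$ dyadic intervals, and a point $m$ lies in $\lambda^d$ dyadic boxes. The left side of (3) is therefore at most
$$\lambda\cdot\lambda^d\cdot2J\lambda(2K\lambda)^d=B_d .$$
For the running time, retain only the coordinates at which some vector is nonzero. ∎

### A.2 Proof details for Section 4.2

*Proof of Lemma 4.3.* Build $M$ blocks in parallel, one position at a time. At each position, apply Lemma 4.2 with the blocks as items and $\mathbb G$ as the list of options. For each frame in $\mathfrak F_\kappa$ and each pair of states $x,y$, use as a test the indicator that the extended block takes $x$ to $y$. Here $K=L+1$ and $J\le\kappa^2|\mathfrak F_\kappa|$. By (4), all the bounds (3) are at most some $B=2^{O(\log^2H)}$, and the total running time is $2^{O(H)}$.

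Fix a frame, thresholds, and an initial state $x$. Let $Q_i$ be the empirical distribution of the $M$ states after $i$ entries. A uniform element of $\mathbb G$ has letter $a$ with probability within $1/M$ of $p_a$. It follows that
$$\|Q_i-Q_{i-1}P\|_1\le\frac{\kappa B+\kappa+1}{M}.$$
A stochastic matrix does not increase the $\ell_1$ norm of a signed measure. Thus, for $i\le L$,
$$\|Q_i-P^i(x,\cdot)\|_1\le\epsilon_0:=\frac{L(\kappa B+\kappa+1)}{M}=2^{-2H+O(\log^2H)}. \tag{9}$$

Next we remove the blocks that are not rich. An independent uniform block contains $L/\ell$ disjoint runs of length $\ell$, each of which matches $\zeta_k$ with probability $(2k)^{-\ell}$. It therefore fails to be rich with probability at most $e^{-Hr}\le e^{-2H}$.

Richness is recognized by the usual pattern-matching automaton, which has $\ell+1=\kappa$ states, the last of them absorbing. It uses the $2k-1\le\kappa$ thresholds $j/(2k)$, so its frame belongs to $\mathfrak F_\kappa$. By (9), the fraction of our blocks that are not rich is at most $e^{-2H}+\epsilon_0$.

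Deleting these blocks changes each empirical distribution by at most twice that fraction in $\ell_1$ norm. The total error is at most $3\epsilon_0+2e^{-2H}$. For all sufficiently large $H$, this is at most $2^{-H}$ and the remaining list is nonempty. ∎

### A.3 Proof details for Section 4.3

*Proof of Lemma 4.4.* The *rank* of a word is the cardinality of the image of its map on $S$. There are at most $k^k$ maps on $S$, so some word of length at most $k^k$ has minimum rank. Any word that contains it also has minimum rank.

Every interval $[\theta_a,\theta_{a+1})$ has length at least $1/k$, and so contains a cell $[j/(2k),(j+1)/(2k))$. The letters of a rich block therefore contain every word of length $k^k$ over $\{0,\dots,d\}$. Hence $\tau_w$ has minimum rank. Appending a word cannot lower this rank, which means that
$$\text{every word acts injectively on }\tau_w(S). \tag{10}$$

(a) By (10), $\tau_{w'}$ injects $I_w$ into $I_{w'}$. Likewise, $\tau_w$ injects $I_{w'}$ into $I_w$. Both maps are therefore bijections.

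(b) By (a), reading $w'w$ permutes $I_w$. Since $|I_w|\le k$, the order of this permutation divides $r=k!$.

(c) We follow Friedman's argument. Let $\mathcal M$ be the set of maps $S_0\to S_0$ induced by words whose length is a multiple of $q$. Let $\eta$ be the maximum of $\pi_0(\sigma^{-1}(y))$ over $\sigma\in\mathcal M$ and $y\in S_0$. Let $E=\sigma_*^{-1}(y_*)$ attain it.

For every $j$, stationarity expresses $\eta=\pi_0(E)$ as a weighted average of $\pi_0(\sigma^{-1}(E))$ over the words of length $jq$. All weights are positive, and every term is at most $\eta$. Hence
$$\pi_0(\sigma^{-1}(E))=\eta\qquad\text{for every }\sigma\in\mathcal M. \tag{11}$$

Take $y\in I_w$. By irreducibility, some $\sigma\in\mathcal M$ maps $y$ into $E$. By (10), $y$ is the only point of $I_w$ that $\sigma_*\circ\sigma$ sends to $y_*$. Within $S_0$, we thus have
$$\tau_w^{-1}(y)=(\sigma\circ\tau_w)^{-1}(E).$$
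By (11), this set has $\pi_0$-measure $\eta$, which does not depend on $y$. ∎

*Proof of Lemma 4.5.* Let $R_w(y)\in[0,L]$ be the number of visits to $z$ when $w$ is read from $y$. If $x\sim\pi_0$, then $\tau_w(x)\sim U_w$ by Lemma 4.4(c). By part (a), the distribution then alternates between $U_{w'}$ and $U_w$ as the blocks of $(w'w)^r$ are read. Therefore
$$\sum_x\pi_0(x)G(x,w,w')=r\big(U_w(R_{w'})+U_{w'}(R_w)\big).$$
Averaging independently over $w$ and $w'$ gives
$$\sum_x\pi_0(x)G_0(x)=2r\,\bar U(\bar R),\qquad \bar U=\operatorname{avg}_wU_w,\quad \bar R=\operatorname{avg}_wR_w .$$

By Lemma 4.4(c), $\bar U=\pi_0\hat P_L$. Equations (1) and (5) then give $\|\bar U-\pi_0\|_1\le2^{-H}$. Also $\bar R(y)=\sum_{i<L}\hat P_i(y,z)$, so the same equations give $|\pi_0(\bar R)-L\pi(z)|\le L2^{-H}$. Since $0\le\bar R\le L$,
$$|\bar U(\bar R)-L\pi(z)|\le2L\,2^{-H}.$$
Multiplying by $2r$ proves the lemma. ∎

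### A.4 Proof details for Section 4.5

*Proof of Proposition 4.7.* Let $S_0$ be the cyclic class of the initial state, and write $B=B_d\ge1$. Let $V_h(j)$ be the set of the first $j$ vertices at depth $h$, for $0\le j\le2^h$. Counted with multiplicity, the parents of the vertices in $V_{h+1}(j)$ are
$$V_h(\lfloor j/2\rfloor)\ \text{ together with }\ V_h(\lceil j/2\rceil). \tag{12}$$

*Step 1: the states $x_v$ are nearly stationary.* Define
$$\nu_h(j)=\sum_{v\in V_h(j)}(\delta_{x_v}-\pi_0),\qquad a_h=\max_j\|\nu_h(j)\|_1 .$$
Each $\nu_h(j)$ is supported on $S_0$ and has total mass zero. Tests (T1), followed by (5), (1), and (2), give
$$\Big\|\sum_{v\in V_h(j)}(\delta_{y_v}-\pi_0)\Big\|_1\le kB+j2^{-H}+\|\nu_h(j)P^L\|_1\le kB+1+\frac{a_h}{4}.$$
By (7) and (12),
$$a_{h+1}\le\frac{a_h}{2}+2(kB+1).$$
Since $a_0\le2$, we obtain $a_h\le4(kB+1)$ at every depth.

*Step 2: the loop counts are balanced at each depth.* Apply tests (T2), then Step 1 with $0\le G_0\le\Lambda$, and then Lemma 4.5. This gives
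$$\Big|\sum_{v\in V_h(j)}\big(G_1(x_v,w_v)-\Lambda\pi(z)\big)\Big|\le\Lambda B+\Lambda a_h+2\Lambda j2^{-H}\le\Lambda(B+4kB+6).$$
Tests (T3) and (12) now yield, for $0\le h<H$,
$$\Big|\sum_{v\in V_{h+1}(j)}\big(G(x_{\bar v},w_{\bar v},w_v)-\Lambda\pi(z)\big)\Big|\le\Lambda B+2\Lambda(B+4kB+6)\le23k\Lambda B. \tag{13}$$

*Step 3: arbitrary prefixes.* Stop after $t$ entries. At each depth, the blocks $W(v)$ are disjoint and occur from left to right. The vertices whose blocks have been completed therefore form an initial set $V_h(j)$, and at most one further block at that depth has been started.

Every entry after the initial block $w_o$ has exactly one owner. By Lemma 4.6 and (13), the completed vertices at one depth contribute an error of at most $23k\Lambda B$. An unfinished vertex contributes at most $\Lambda$, and the initial block contributes at most $L$. The total is at most
$$L+H(23k\Lambda B+\Lambda)\le25kH\Lambda B. \qquad ∎$$

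### A.5 Proof details for Section 3

We use Roth's theorem [18] in the following form. For each $d\ge1$ there is $c_d>0$ such that, for any $N\ge2$ points in $[0,1)^{d+1}$, some box anchored at the origin contains a number of points differing from $N$ times its volume by at least $c_d(\log N)^{d/2}$.

*Proof of Theorem 3.3.* We may assume that $\alpha\ge0$. Let $\Theta$ be the open set $\{0<\theta_1<\dots<\theta_d<1\}$. For $\theta\in\Theta$, take independent binary variables such that variable $i$ equals zero with probability $\theta_i$. The Gibbs sampler sets it to zero exactly when its input is below $\theta_i$.

Let $Y_j\in[0,1)^d$ be the vector of inputs of sweep $j$. Up to an additive error of one, the error in the count of the all-zero configuration is
$$D_N(\theta)=\#\Big\{j\le N:Y_j\in\prod_i[0,\theta_i)\Big\}-N\prod_i\theta_i .$$

Suppose that the conclusion fails. Then $\Theta$ is the union, over positive integers $C$, of the sets
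$$E_C=\{\theta\in\Theta:|D_N(\theta)|\le C(\log N)^\alpha\text{ for all }N\ge2\}.$$
By Baire's theorem, some $E_C$ is dense in an open box $O\subset\Theta$. Every point of $O$ is a limit of coordinatewise smaller points of $E_C$, and each $D_N$ is continuous under such limits. Hence $O\subseteq E_C$.

Fix a half-open box $Q$ of positive volume whose closure lies in $O$. Inclusion–exclusion gives
$$\#\{j\le N_1:Y_j\in Q'\}=N_1\operatorname{vol}(Q')+O((\log N)^\alpha), \tag{14}$$
uniformly over $N_1\le N$ and half-open boxes $Q'\subseteq Q$.

Consider the points $(Y_j,(j-1)/N)$ with $j\le N$ and $Y_j\in Q$, and rescale $Q\times[0,1)$ to the unit cube. By (14), there are $N\operatorname{vol}(Q)+O((\log N)^\alpha)$ such points, and every anchored box has counting error $O((\log N)^\alpha)$. Since $\alpha<d/2$, this contradicts Roth's theorem for large $N$. ∎

### A.6 Proof details for Section 5

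*Proof of Proposition 5.1.* Use all blocks of $\mathbb G^L$ as options. Let $\chi(w)$ indicate that $\tau_w$ is not constant on $S_0$. For each $f=f_j$, let $g(w,w')\in[0,L]$ be the sum of $f$ during a reading of $w'$ from $\tau_w(x_o)$. Both $\chi$ and $g/L$ are $(2L+1)$-step functions. Let $\bar\chi$ and $\bar g$ be their averages over all blocks and all pairs of blocks.

The letters of $2L$ independent grid inputs and of $2L$ independent uniform inputs are within total variation distance $(d+1)L/M\le L/T$. When $\chi(w)=0$, replacing $x_o$ by a draw from $\pi_0$ does not change $g(w,w')$. By (1),
$$\bar\chi\le\rho+L/T,\qquad |\bar g-L\pi(f)|\le L(\rho+L/T). \tag{15}$$

Let $N=\lfloor(T/L-1)/2\rfloor$. We choose blocks $w_1,\dots,w_{2N+1}$ and fill the remaining positions, of which there are fewer than $2L$, arbitrarily. First choose the odd blocks by Lemma 4.2, with the tests
$$\chi(w),\qquad \operatorname{avg}_{w'}g(w,w')/L,\qquad \operatorname{avg}_{w'}g(w',w)/L .$$
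Then choose the even blocks $w_{2i}$, with the tests
$$\chi(w),\qquad g(w_{2i-1},w)/L,\qquad g(w,w_{2i+1})/L .$$
Each application has $2A+1$ tests. By (3),
$$\Big|\sum_{i=1}^{2N}g(w_i,w_{i+1})-2N\bar g\Big|\le4LB_d+L,\qquad \sum_{i=1}^{2N}\chi(w_i)\le2N\bar\chi+2B_d .$$
The extra $L$ arises because $w_1$ never occurs as the second argument of $g$.

The actual sum of $f$ during block $i+1$ equals $g(w_i,w_{i+1})$ if $\chi(w_i)=0$, and otherwise differs from it by at most $L$. The first block and the remainder contribute an error of at most $3L$. Together with (15), this bounds the total error by
$$2T\rho+6L+6LB_d\le2T\rho+12LB_d. \qquad ∎$$

*Proof of Corollary 5.2.* When the neighboring spins sum to $j$, set the updated spin to $+1$ exactly when the input is below
$$\vartheta_j=\tfrac12\big(1+\tanh(\beta j+b)\big),\qquad -\Delta\le j\le\Delta .$$
These numbers increase with $j$ whenever $\beta>0$. One frame with $d=2\Delta+1$ therefore serves all the models.

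The update is monotone, so all trajectories merge once the trajectories from the all-plus and all-minus configurations do. We have $\vartheta_{j+2}-\vartheta_j\le\tanh\beta$. After a site is updated, the probability that these two trajectories disagree there is thus at most $\tanh\beta$ times the sum of the disagreement probabilities of its neighbors. Each sweep consequently multiplies the largest disagreement probability by at most $1-\gamma$.

Taking $L=n\lceil\gamma^{-1}\ln(nT)\rceil$ gives $\rho\le1/T$. If $T\ge L$, apply Proposition 5.1 to the $n$ functions $\mathbf 1\{x_i=1\}$. If $T<L$, the claimed bound is at least one and holds trivially. ∎
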